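\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Shortest Paths in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a geodesic $X:[0,1]\to GL_d$ of the deep linear network geometry is the unique shortest path between its endpoints whenever $\|\dot X\|\,\|X^{-1}\|\le\pi$ in operator norm. The constant $\pi$ is the best one valid at all widths and depths. We deduce existence and uniqueness of shortest paths under explicit conditions on the endpoints, with no assumption on their singular vectors. Along the way, we find a closed formula that approximates the distance uniformly in the width, and a sharp condition for projected straight lines to be shortest.
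\end{abstract}

\maketitle

\section{Introduction}
We write $\mathbb{M}_d$ for the real $d\times d$ matrices, and $\mathfrak{M}_d$, $\mathbb{P}_d$, $O_d$ for the invertible, positive definite, and orthogonal ones. The Frobenius inner product and norm of matrices, or of tuples of matrices, are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The operator norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order.

\subsection{The Deep Linear Network}
Fix a depth $N\ge2$ and a width $d\ge1$. The deep linear network (DLN) represents a matrix as a product
\[
X=\phi(\mathbf W)=W_N\cdots W_1,\qquad \mathbf W=(W_N,\dots,W_1)\in\mathbb{M}_d^N .
\]
The gradient flow of a loss that depends only on $X$ preserves the equations
\begin{equation}\label{eq:balanced}
W_{p+1}^TW_{p+1}=W_pW_p^T,\qquad 1\le p\le N-1,
\end{equation}
see \cite{ACH}. Their solutions with invertible factors form the balanced manifold $\mathcal M$, which we equip with the metric induced from $\mathbb{M}_d^N$.

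For $A,B\in\mathfrak{M}_d$, define a positive definite operator on $\mathbb{M}_d$ by
\[
\mathcal A_{A,B}(P)=\sum_{p=1}^N(AA^T)^{\frac{N-p}N}P\,(B^TB)^{\frac{p-1}N}.
\]
The DLN metric $g=g^N$ is $|Z|_g^2=\langle Z,\mathcal A_{X,X}^{-1}Z\rangle$ for $Z\in T_X\mathfrak{M}_d$. Bah, Rauhut, Terstiege and Westdickenberg showed that balanced training is a gradient flow for this metric \cite{BRTW}. We will use the following result of Menon and Yu \cite{MY}.

\begin{theorem}[Submersion]\label{thm:submersion}
The map $\phi:\mathcal M\to(\mathfrak{M}_d,g)$ is a Riemannian submersion.
\end{theorem}

\subsection{Geodesics and Minimality}
The closest earlier work is by Chen \cite{Chen}. He derives the Hamiltonian equations for geodesics of $g$ \cite[Theorem 2.1]{Chen}. Following the treatment of the Bures--Wasserstein geometry in \cite{BJL}, he also projects straight lines in $\mathcal M$ to obtain a formula for endpoints whose singular vectors differ by a common rotation \cite[Theorem 2.3]{Chen}. These statements concern critical points of the action. They do not decide whether a solution is shortest, or whether a shortest path is unique. Both properties can fail, and the formula itself needs an additional hypothesis (Lemma \ref{lem:noncommuting} and Remark \ref{rem:diagonal}).

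A model for what one can hope to prove is the unitary group. There the geodesic $e^{tK}$, $0\le t\le 1$, minimizes Frobenius length as long as the \emph{operator} norm of $K$ is at most $\pi$, in any dimension \cite[Section 4]{AL}. We prove a statement of this kind, with the same constant, for all geodesics of the DLN. The proof does not require solving the geodesic equations.

\section{Main Results}
Our main result is a sharp criterion for a geodesic to be globally minimizing. We then turn it into conditions on the endpoints, and finish with explicit solutions. Paths are piecewise $C^1$ maps $[0,1]\to\mathfrak{M}_d$, and $\dist$ is the Riemannian distance of $g$. We call a geodesic the \emph{unique shortest path} if every other path with the same endpoints has strictly larger action $\int_0^1|\dot X|_g^2\,dt$.

Two explicit quantities appear in the statements. The \emph{chord} $\rho$ between $A,B\in\mathfrak{M}_d$ is given by
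\begin{equation}\label{eq:chord}
\rho(A,B)^2=\big\langle A-B,\ \mathcal A_{A,B}^{-1}(A-B)\big\rangle .
\end{equation}
It can be read off from the singular value decompositions of $A$ and $B$, as in Equation \ref{eq:chord_svd}. Next, let $X(t)$ be a geodesic with momentum $P=\mathcal A_{X,X}^{-1}\dot X$. Write its SVD as $X=U_N\Lambda^NU_0^T$ and put $\tilde P=U_N^TPU_0$. The \emph{relative speed} of $X$ is
\begin{equation}\label{eq:omega}
\omega(t)=N\max_{1/2\le s\le N-1/2}\|K(s)\|,\qquad K(s)=\Lambda^{N-1-s}\tilde P\Lambda^{s-1}.
\end{equation}
Lemma \ref{lem:operator} shows that $\omega\le\|\dot X\|\,\|X^{-1}\|$.

\begin{theorem}[Minimality of DLN Geodesics]\label{thm:main}
Let $X:[0,1]\to\mathfrak{M}_d$ be a geodesic from $A$ to $B$ with $\theta:=\max_t\omega(t)\le\pi$. This holds in particular if $\|\dot X\|\,\|X^{-1}\|\le\pi$ on $[0,1]$.
\begin{enumerate}
\item $X$ is the unique shortest path from $A$ to $B$. Moreover, every path $Y$ from $A$ to $B$ satisfies
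\[
\int_0^1|\dot Y|_g^2\,dt-\int_0^1|\dot X|_g^2\,dt\ \ge\ (\pi^2-\theta^2)\int_0^1\rho(X(t),Y(t))^2\,dt .
\]
\item The distance satisfies
\[
\rho(A,B)\le\dist(A,B)\le\frac{\theta/2}{\sin(\theta/2)}\,\rho(A,B).
\]
\end{enumerate}
For every $N\ge2$ and $d\ge2$, there is a geodesic that is not the unique shortest path and has
\[
\theta=\max_t\|\dot X\|\,\|X^{-1}\|=2N\tan\frac{\pi}{2N}=\pi+O(N^{-2}).
\]
\end{theorem}

The next result gives the boundary value problem of \cite[Theorem 2.1]{Chen} a unique minimizing solution on two explicit open sets of endpoints. Let $\lambda_*(X)=\|X^{-1}\|^{-1/N}$.

\begin{theorem}[The Boundary Value Problem]\label{thm:bvp}
In each of the following cases, $A,B\in\mathfrak{M}_d$ are joined by a geodesic that is the unique shortest path.
\begin{enumerate}
\item $\varepsilon:=\|A-B\|\,\|A^{-1}\|<1/8$. In this case,
\[
\rho(A,B)\le\dist(A,B)\le(1+3\varepsilon^2)\,\rho(A,B).
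\]
\item $\rho(A,B)<2R$, where $R=\frac{\sqrt N}{N+8}\min(\lambda_*(A),\lambda_*(B))$. In this case,
\[
\rho(A,B)\le\dist(A,B)\le 2R\arcsin\frac{\rho(A,B)}{2R}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (2) is optimal at every point $A$ up to the factor $1+8/N$. Indeed, obtain $B$ by changing the sign of the smallest singular value in the SVD of $A$. Then $\rho(A,B)=2\lambda_*(A)/\sqrt N=2R(1+8/N)$, and no path joins $A$ to $B$ because $\det(AB)<0$. We do not claim that the constant $1/8$ in (1) is optimal.
\end{remark}

For arbitrary endpoints, the chord still determines the distance up to a factor that is independent of the width and of the conditioning.

\begin{theorem}[Distance between Arbitrary Endpoints]\label{thm:distance}
There is a smooth isometric immersion $f$ of $(\mathfrak{M}_d,g)$ into a Hilbert space with $|f(A)-f(B)|=\rho(A,B)$. Whenever $\det(AB)>0$,
\[
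\rho(A,B)\le\dist(A,B)\le4\sqrt N\,\rho(A,B).
\]
The factor $4\sqrt N$ cannot be replaced by a number smaller than $\sqrt N$.
\end{theorem}

For geodesics that come from straight lines, we obtain a constant that is sharp at each fixed depth.

\begin{theorem}[Explicit Shortest Paths]\label{thm:explicit}
Let $O\in O_d$ and $S\in\mathbb{P}_d$, and let $C$ be a normal matrix with no eigenvalue in $(-\infty,0]$. If $N\ge3$, assume that $CS=SC$. Put $C_t=(1-t)I+tC$.
\begin{enumerate}
\item The curve $X(t)=OC_tS^NC_t^{N-1}$ is a geodesic of length $\sqrt N\,|S(C-I)|$.
\item It is the unique shortest path if $\|cC-I\|<\sin(\pi/N)$ for some $c>0$. For $d\ge2$, no larger constant has this property.
\end{enumerate}
\end{theorem}

When $N=2$, the condition in (2) says that $C+C^T\in\mathbb{P}_d$. The case $O=I$, $C\in\mathbb{P}_d$ gives the Bures--Wasserstein geodesics.

The hypothesis of \cite[Theorem 2.3]{Chen} is that $A=OS^N$ and $B=OT^N$ with $O\in O_d$ and $S,T\in\mathbb{P}_d$. The curve given there is
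\begin{equation}\label{eq:chen}
X(t)=O\big((1-t)S+tT\big)^N .
\end{equation}
If $ST=TS$, this is the case $C=S^{-1}T$ of Theorem \ref{thm:explicit}. Commutativity cannot be dropped.

\begin{lemma}[Noncommuting Endpoints]\label{lem:noncommuting}
If $ST\ne TS$, the curve in Equation \ref{eq:chen} does not solve the geodesic equations.
\end{lemma}

The discrepancy comes from \cite[Lemma 3.11]{Chen}, where the horizontal vectors lack the powers of $\Lambda$ in our Equation \ref{eq:horizontal}.

\begin{remark}\label{rem:diagonal}
For $N\ge3$, even diagonal solutions need not be shortest. Take $O=I$, $S=\diag(1,\epsilon)$ and $T=\diag(\epsilon,1)$. The geodesic in Equation \ref{eq:chen} has length $\sqrt{2N}(1-\epsilon)$. If $J_t$ is the rotation by $\pi t/2$, the balanced path $(J_tS,S,\dots,S,SJ_t^T)$ projects to a path with the same endpoints and length at most $\pi\sqrt{(1+\epsilon^2)/2}$. This is smaller when $\epsilon$ is small. Nakagawa uses the same rotation for kernel metrics on $\mathbb{P}_d$ \cite[Example 3.2]{Nak}.
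\end{remark}

The proofs rest on two descriptions of $\rho$. It is a Hilbert space distance (Section \ref{sec:hilbert}), and it is the value of a least squares problem along the layers of the network (Section \ref{sec:intertwiners}). The second description gives an exact formula for the second derivative of $\rho^2$ along any geodesic (Lemma \ref{lem:identity}). The first converts this formula into global minimality.

\section{Proofs}
\subsection{Submersion Review}\label{sec:review}
Every $\mathbf W\in\mathcal M$ has the form $W_p=U_p\Lambda U_{p-1}^T$ with $U_p\in O_d$ and $\Lambda$ positive diagonal \cite[Section 4]{MY}. Hence, with $X=\phi(\mathbf W)$,
\begin{equation}\label{eq:gram}
\begin{split}
(W_N\cdots W_{p+1})(W_N\cdots W_{p+1})^T&=(XX^T)^{\frac{N-p}N},\\
(W_p\cdots W_1)^T(W_p\cdots W_1)&=(X^TX)^{\frac pN}.
\end{split}
\end{equation}
By the second identity, the fibre of $\phi$ through $\mathbf W$ consists of the points $(Q_pW_pQ_{p-1}^T)_p$ with $Q_p\in O_d$ and $Q_0=Q_N=I$. In particular, the fibres are compact.

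We use the standard properties of a Riemannian submersion with compact fibres \cite{ONeill}. Projection does not increase speed. Each path downstairs has a horizontal lift of the same speed, starting at any point of the initial fibre. A path is a geodesic exactly when its horizontal lift is one. A geodesic upstairs that is horizontal at one time is horizontal at all times.

Along a horizontal lift, the $N$ factors have the same singular values, and each singular value moves no faster than $\min_p|\dot W_p|$. Therefore the $N$-th root of each singular value of $X$, and in particular $\lambda_*$, is $N^{-1/2}$-Lipschitz for $\dist$.

\subsection{The Chord as a Hilbert Space Distance}\label{sec:hilbert}
Put $c_N=\sin(\pi/N)/\pi$. The eigenvalues of $\mathcal A_{A,B}^{-1}$ are
\[
\frac{x^{1/N}-y^{1/N}}{x-y}=c_N\int_0^\infty\frac{\tau^{1/N}\,d\tau}{(\tau+x)(\tau+y)},
\]
where $x$ and $y$ run over the eigenvalues of $AA^T$ and $B^TB$. Thus
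\begin{equation}\label{eq:integral}
\mathcal A_{A,B}^{-1}(Z)=c_N\int_0^\infty(\tau+AA^T)^{-1}Z\,(\tau+B^TB)^{-1}\tau^{1/N}\,d\tau .
\end{equation}
For $A=B$, this is \cite[Proposition 10]{BRTW}.

\begin{proof}[Proof of Theorem \ref{thm:distance}]
Let $\Pi_\tau(X)$ be the orthogonal projection of $\mathbb R^{2d}$ onto the subspace $\{(\sqrt\tau\,v,Xv):v\in\mathbb R^d\}$. The columns of
\[
\begin{pmatrix}\sqrt\tau I\\ X\end{pmatrix}(\tau+X^TX)^{-1/2}
\quad\text{and}\quad
\begin{pmatrix}-X^T\\ \sqrt\tau I\end{pmatrix}(\tau+XX^T)^{-1/2}
\]
are orthonormal bases of its range and kernel. Consequently,
\begin{align*}
\tfrac12|\Pi_\tau(A)-\Pi_\tau(B)|^2&=|(I-\Pi_\tau(A))\Pi_\tau(B)|^2\\
&=\tau\,\big|(\tau+AA^T)^{-1/2}(A-B)(\tau+B^TB)^{-1/2}\big|^2 .
\end{align*}
Let $f(X)$ be the function $\tau\mapsto\Pi_\tau(X)-\Pi_\tau(0)$ in the matrix-valued $L^2$ space of the measure $\frac12c_N\tau^{1/N-1}d\tau$. This function and each of its $X$-derivatives are $O(\min(1,\tau^{-1/2}))$, locally uniformly on $\mathfrak{M}_d$. Since $N\ge2$, the map $f$ is well defined and smooth. Equation \ref{eq:integral} gives $|f(A)-f(B)|=\rho(A,B)$. Letting $B\to A$ shows that $f$ pulls the Hilbert metric back to $g$. Hence $\rho\le\dist$.

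For the upper bound, write $A=U_N\Lambda^NU_0^T$ and $B=\tilde U_NM^N\tilde U_0^T$. In the sums below, $(i,l)$ runs over all pairs of indices, and
\[
\lambda=\Lambda_{ii},\quad m=M_{ll},\quad u=(U_N^T\tilde U_N)_{il},\quad v=(U_0^T\tilde U_0)_{il},\quad
\kappa=\sum_{p=1}^N\lambda^{2(N-p)}m^{2(p-1)} .
\]
Computing $\rho(A,B)$ and $\rho(B,A)$, which we now know to be equal, gives
\begin{equation}\label{eq:chord_svd}
\rho^2=\sum\frac{(\lambda^Nv-m^Nu)^2}{\kappa}=\sum\frac{(\lambda^Nu-m^Nv)^2}{\kappa}.
\end{equation}
The average of these two expressions is
\begin{equation}\label{eq:chord_sym}
\rho^2=\frac14\sum\big(w_+(u+v)^2+w_-(u-v)^2\big),\qquad w_\pm=\frac{(\lambda^N\mp m^N)^2}{\kappa}.
\end{equation}
Factoring $\lambda^N-m^N$ and applying Cauchy--Schwarz gives $(\lambda-m)^2\le w_+\le N(\lambda-m)^2$. We also have $w_-\ge w_+$ and $w_+w_-=(\lambda^2-m^2)^2$. The latter implies $w_-\ge(\lambda+m)^2/N$.

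Let $A=O_AS^N$ and $B=O_BT^N$ be the polar decompositions. By Equation \ref{eq:chord_sym}, $\rho^2\ge\frac12\sum(\lambda-m)^2(u^2+v^2)$, while $|S-T|^2=\sum(\lambda-m)^2v^2$. Transposing both endpoints exchanges $u$ and $v$ and preserves $\rho$ and $\dist$. We may therefore assume that $|S-T|\le\rho$. The computation that led to Equation \ref{eq:chord_sym} also gives
\[
|O_AS-O_BT|^2=\frac14\sum\big((\lambda-m)^2(u+v)^2+(\lambda+m)^2(u-v)^2\big)\le N\rho^2 .
\]
Put $S_t=(1-t)S+tT$. Then $|(O_B-O_A)S_t|\le(\sqrt N+1)\rho$ at $t=0$ and $t=1$, and by convexity for all $t\in[0,1]$.

Since $\det(AB)>0$, we can write $O_A^TO_B=e^\Omega$ with $\Omega$ skew symmetric and $\|\Omega\|\le\pi$. The spectral theorem gives $\Omega^T\Omega\preceq\frac{\pi^2}4(e^\Omega-I)^T(e^\Omega-I)$. The path $(O_Ae^{t\Omega}S_t,S_t,\dots,S_t)$ lies in $\mathcal M$ and joins the fibres of $A$ and $B$. Its speed is at most
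\[
\sqrt N\,|S-T|+|\Omega S_t|\le\Big(\sqrt N+\frac\pi2(\sqrt N+1)\Big)\rho\le4\sqrt N\rho .
\]
Finally, $\rho(I,\epsilon I)\to\sqrt d$ as $\epsilon\downarrow0$. Comparing $|\mathbf W|$ on the two fibres gives $\dist(I,\epsilon I)\ge\sqrt{Nd}\,(1-\epsilon^{1/N})$, which proves the last claim.
\end{proof}

\subsection{Harmonic Intertwiners}\label{sec:intertwiners}
Fix $\mathbf W,\mathbf V\in\mathcal M$ with products $X$ and $Y$. Put $G_p=W_pW_p^T$ and $\tilde G_p=V_pV_p^T$. For a sequence of matrices $Q=(Q_0,\dots,Q_N)$, define
\[
(DQ)_p=W_pQ_{p-1}-Q_pV_p,\qquad 1\le p\le N .
\]
Let $\mathcal E$ be the space of sequences with $Q_0=Q_N=0$. The restriction of $D$ to $\mathcal E$ is injective, and its adjoint is
\[
(D^*\eta)_p=W_{p+1}^T\eta_{p+1}-\eta_pV_p^T,\qquad1\le p\le N-1 .
\]
By Equation \ref{eq:balanced}, the operator $\Delta=D^*D$ is
\begin{equation}\label{eq:laplacian}
(\Delta Q)_p=G_pQ_p+Q_p\tilde G_p-W_{p+1}^TQ_{p+1}V_{p+1}-W_pQ_{p-1}V_p^T .
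\end{equation}
It is positive definite on $\mathcal E$, and $\Delta^{-1}$ always denotes its inverse on $\mathcal E$. When $\mathbf V=\mathbf W$, we write $D_{\mathbf W}$ for $D$ and $L=L_{\mathbf W}$ for $\Delta$. The operator $D_{\mathbf W}$ is the infinitesimal gauge action used in \cite{LM,PU}, and $L$ restricted to skew symmetric sequences is the block Jacobi operator of \cite{MY}.

An element of $\ker D^*$ is determined by its first coordinate. Hence $\ker D^*$ consists exactly of the sequences
\begin{equation}\label{eq:kernel}
\eta_p=(W_N\cdots W_{p+1})^TP\,(V_{p-1}\cdots V_1)^T,\qquad P\in\mathbb{M}_d .
\end{equation}
We will also need the telescoping identity
\begin{equation}\label{eq:telescope}
\sum_{p=1}^NW_N\cdots W_{p+1}(DQ)_pV_{p-1}\cdots V_1=XQ_0-Q_NY .
\end{equation}

Write $W_p=U_p\Lambda U_{p-1}^T$ and $V_p=\tilde U_pM\tilde U_{p-1}^T$. By \emph{singular vector coordinates} we mean the use of the bases $U_p$ and $\tilde U_p$ at layer $p$. In these coordinates $W_p=\Lambda$ and $V_p=M$. On the $(i,l)$ entries of a sequence in $\mathcal E$, with $\lambda=\Lambda_{ii}$ and $m=M_{ll}$, we have
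\begin{equation}\label{eq:entrywise}
\Delta=(\lambda-m)^2+\lambda m\,\Gamma^{-1}.
\end{equation}
Here $\Gamma^{-1}$ is the tridiagonal matrix of size $N-1$ with $2$ on the diagonal and $-1$ next to it. Its inverse has the positive entries $\Gamma_{pq}=\min(p,q)(N-\max(p,q))/N$.

\begin{lemma}[Horizontal Geodesics]\label{lem:horizontal}
The horizontal space at $\mathbf W$ is $\ker D_{\mathbf W}^*$. Let $\mathbf W(t)$ be a horizontal lift of a geodesic $X(t)$, and put $\mathbf Z=\dot{\mathbf W}$. In singular vector coordinates,
\begin{equation}\label{eq:horizontal}
Z_p=\Lambda^{N-p}\tilde P\Lambda^{p-1}.
\end{equation}
Moreover, with $a_p=Z_pZ_p^T$ and $b_p=Z_{p+1}^TZ_{p+1}$ for $1\le p\le N-1$,
\begin{equation}\label{eq:acceleration}
\ddot W_p=\mu_pW_p-W_p\mu_{p-1},\qquad\mu=L^{-1}(b-a)\in\mathcal E .
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $W_{p+1}^TW_{p+1}-W_pW_p^T$ in the direction $\mathbf Z$ is twice the symmetric part of $(D_{\mathbf W}^*\mathbf Z)_p$. Since $D_{\mathbf W}^*$ is onto, the constraints are regular. The normal space of $\mathcal M$ therefore consists of the vectors $D_{\mathbf W}\mu$ with $\mu\in\mathcal E$ symmetric.

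The space $\ker D_{\mathbf W}^*$ is tangent to $\mathcal M$ and has dimension $d^2$. By Equation \ref{eq:kernel}, it is the range of the adjoint of the differential of the product map, so it is orthogonal to the fibre. Thus it is the horizontal space. By Equation \ref{eq:gram}, the vector in Equation \ref{eq:kernel} projects to $\mathcal A_{X,X}(P)$. This proves Equation \ref{eq:horizontal}.

The acceleration of a geodesic of $\mathcal M$ is normal, so $\ddot{\mathbf W}=-D_{\mathbf W}\mu$ for a symmetric $\mu\in\mathcal E$. Differentiating Equation \ref{eq:balanced} twice gives
\[
2b_p+2W_{p+1}^T\mu_{p+1}W_{p+1}-G_p\mu_p-\mu_pG_p=2a_p+G_p\mu_p+\mu_pG_p-2W_p\mu_{p-1}W_p^T ,
\]
which says that $L\mu=b-a$.
\end{proof}

\begin{lemma}[Maximum Principle]\label{lem:maximum}
Let $h\in\mathcal E$ be symmetric, with $h_p\preceq\alpha_pG_p$ for some $\alpha\in\mathbb R^{N-1}$. Then $(L^{-1}h)_p\preceq(\Gamma\alpha)_pI$.
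\end{lemma}

\begin{proof}
Write $L=L_1-L_2$, where $(L_1h)_p=G_ph_p+h_pG_p$. For $t\ge0$, both $e^{-tL_1}$ and $e^{tL_2}$ preserve the cone of positive semidefinite sequences. By the Lie product formula, so does $L^{-1}=\int_0^\infty e^{-tL}dt$. It remains to note that $L$ maps $((\Gamma\alpha)_pI)_p$ to $(\alpha_pG_p)_p$.
\end{proof}

\begin{definition}[Harmonic Intertwiner]
The harmonic intertwiner of $\mathbf W$ and $\mathbf V$ is the minimizer $Q$ of $|DQ|^2$ among all sequences of matrices with $Q_0=Q_N=I$. Equivalently, it has these boundary values and solves $\Delta Q=0$. For $1\le p\le N$, we set
\[
\eta_p=W_pQ_{p-1}-Q_pV_p,\qquad\zeta_p=W_p^TQ_p-Q_{p-1}V_p^T .
\]
\end{definition}

\begin{lemma}[Properties of the Intertwiner]\label{lem:intertwiner}
We have $|\eta|=|\zeta|=\rho(X,Y)$. For $1\le p\le N-1$,
\begin{equation}\label{eq:recursion}
W_{p+1}^T\eta_{p+1}=\eta_pV_p^T,\qquad W_p\zeta_p=\zeta_{p+1}V_{p+1},
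\end{equation}
and
\begin{equation}\label{eq:bochner}
\begin{split}
L_{\mathbf W}(I-QQ^T)_p&=\eta_p\eta_p^T+\zeta_{p+1}\zeta_{p+1}^T,\\
L_{\mathbf V}(I-Q^TQ)_p&=\zeta_p^T\zeta_p+\eta_{p+1}^T\eta_{p+1}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The first recursion is the equation $D^*\eta=0$. Hence $\eta$ has the form in Equation \ref{eq:kernel} for some $P$. Equations \ref{eq:gram} and \ref{eq:telescope} give $\mathcal A_{X,Y}(P)=X-Y$, so $|\eta|^2=\langle P,\mathcal A_{X,Y}P\rangle=\rho(X,Y)^2$. Expanding both sides with Equation \ref{eq:laplacian} verifies the product rule
\[
L(QQ^T)_p=(\Delta Q)_pQ_p^T+Q_p(\Delta Q)_p^T-\eta_p\eta_p^T-\zeta_{p+1}\zeta_{p+1}^T .
\]
Since $\Delta Q=0$ and $L(I,\dots,I)=0$, the first line of Equation \ref{eq:bochner} follows. Exchanging $\mathbf W$ and $\mathbf V$ replaces $(Q,\eta,\zeta)$ by $(Q^T,-\zeta^T,-\eta^T)$. This gives the remaining claims.
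\end{proof}

\subsection{Derivatives of the Chord}
In this subsection, $X(t)$ is a geodesic with the notation of Lemma \ref{lem:horizontal}. The point $Y=\phi(\mathbf V)\in\mathfrak{M}_d$ is fixed and arbitrary, and $F(t)=\rho(X(t),Y)^2$.

\begin{lemma}[Second Derivative Identity]\label{lem:identity}
Define $j\in\mathcal E$ by $j_p=Z_p\zeta_p+Z_{p+1}^T\eta_{p+1}$. Then
\[
|\dot X|_g^2-\tfrac12\ddot F=\sum_{p=1}^{N-1}\Big(\langle(L^{-1}a)_p,\eta_p\eta_p^T\rangle+\langle(L^{-1}b)_p,\zeta_{p+1}\zeta_{p+1}^T\rangle\Big)+\langle j,\Delta^{-1}j\rangle .
\]
\end{lemma}

\begin{proof}
Horizontality says that $Z_pW_p^T=W_{p+1}^TZ_{p+1}$, so $\dot G_p=Z_pW_p^T+Z_{p+1}^TW_{p+1}$. Differentiating the coefficients in Equation \ref{eq:laplacian} then gives $\dot\Delta Q=j$. Hence $\dot Q=-\Delta^{-1}j$. Since $F=|DQ|^2$ and $Q$ is a critical point, we have $\dot F=2\langle\eta,\dot DQ\rangle$ and
\begin{equation}\label{eq:second}
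\tfrac12\ddot F=\sum_{p=1}^N|Z_pQ_{p-1}|^2+\sum_{p=1}^N\langle\eta_p,\ddot W_pQ_{p-1}\rangle-\langle j,\Delta^{-1}j\rangle .
\end{equation}
By Equation \ref{eq:bochner} and the symmetry of $L$, the first sum is
\[
|\mathbf Z|^2-\sum_{p=1}^{N-1}\langle b_p,I-Q_pQ_p^T\rangle
=|\dot X|_g^2-\sum_{p=1}^{N-1}\langle(L^{-1}b)_p,\eta_p\eta_p^T+\zeta_{p+1}\zeta_{p+1}^T\rangle .
\]
Equation \ref{eq:acceleration} gives $\ddot W_pQ_{p-1}=\mu_p\eta_p-(D(\mu Q))_p$, where $\mu Q=(\mu_pQ_p)_p\in\mathcal E$. The last term is orthogonal to $\eta$. The second sum in Equation \ref{eq:second} is therefore $\sum_{p=1}^{N-1}\langle(L^{-1}(b-a))_p,\eta_p\eta_p^T\rangle$. Adding the two sums proves the lemma.
\end{proof}

To estimate this identity, we need a scalar inequality. Call $x\in\mathbb R^N$ a \emph{mixture} if it is a finite sum of sequences $(c\,r^p)_{p=1}^N$ with $c\ge0$ and $r>0$. Write
\[
x^-=(x_1,\dots,x_{N-1}),\qquad x^+=(x_2,\dots,x_N),\qquad [x]=x_1+\dots+x_N .
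\]

\begin{lemma}[Mixtures]\label{lem:mixtures}
Let $x$ and $z$ be nonzero mixtures, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^{N-1}$.
\begin{enumerate}
\item $\langle\mathbf 1,\Gamma(2x^-+x^+)\rangle$ and $\langle\mathbf 1,\Gamma(2x^++x^-)\rangle$ are both less than $\frac{N^2}4[x]$.
\item $\langle x^\pm,\Gamma z^\pm\rangle\le\frac{N+8}{12}[x][z]$ for all four choices of signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversing the order of the coordinates preserves mixtures, commutes with $\Gamma$, and exchanges the two truncations. By linearity and the Cauchy--Schwarz inequality for $\Gamma$, it is enough to bound $\langle\mathbf 1,\Gamma(2x^-+x^+)\rangle$ and $\langle x^-,\Gamma x^-\rangle$ for $x_p=r^p$. Put
\[
r=e^{-2\ell},\qquad y=\coth\ell=\frac{1+r}{1-r},\qquad h=N\coth(N\ell)-y .
\]
Differentiating $\log(\sinh N\ell/\sinh\ell)$ gives $\sum_p(\frac{N+1}2-p)x_p=\frac h2[x]$. In particular, $0<h<N-1$ for $\ell>0$. Summing the geometric series gives $\sum_px_p^2=\frac{h+y}{Ny}[x]^2$.

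Let $\partial:\mathbb R^N\to\mathbb R^{N-1}$ take consecutive differences. Then $\Gamma=(\partial\partial^T)^{-1}$, so $\partial^T\Gamma\partial$ is the orthogonal projection onto the vectors of mean zero. Since $\mathbf 1=\partial(p)_p$ and $x^-=\partial x/(r-1)$, we obtain
\begin{equation}\label{eq:scalar}
\frac{\langle\mathbf 1,\Gamma(2x^-+x^+)\rangle}{[x]}=\frac{(3y+1)h}4,\qquad
\frac{\langle x^-,\Gamma x^-\rangle}{[x]^2}=\frac{(y+1)^2h}{4Ny}.
\end{equation}
Both $y$ and $h$ are odd in $\ell$, so these expressions decrease when $\ell>0$ is replaced by $-\ell$. We may thus assume $\ell>0$, and obtain the case $r=1$ from the limit $\ell\downarrow0$.

The function $u=(3y+1)h$ tends to $N^2-1$ as $\ell\downarrow0$. We have $y'=1-y^2$ and $h'=N^2-1-h^2-2yh$. At a point where $u=N^2$, these equations give
\[
u'=4(y+1)h-(3y+1)(1+h^2)\le2h(1-y)<0 .
\]
So $u$ cannot reach $N^2$ from below, which proves (1). For (2), use
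\[
\frac{(y+1)^2}y\,h\le(y+3)h=\frac u3+\frac{8h}3\le\frac{N(N+8)}3
\]
in Equation \ref{eq:scalar}.
\end{proof}

\begin{lemma}[Second Derivative Bounds]\label{lem:hessian}
For every $Y\in\mathfrak{M}_d$,
\begin{align}
2|\dot X|_g^2-\ddot F&\le\omega^2F,\label{eq:hess_op}\\
2|\dot X|_g^2-\ddot F&\le(N+8)\,\lambda_*(X)^{-2}\,|\dot X|_g^2\,F .\label{eq:hess_hs}
\end{align}
The first inequality is strict when $\omega F>0$.
\end{lemma}

\begin{proof}
Work in singular vector coordinates at the given time. On the $(i,l)$ entries, Equation \ref{eq:recursion} reads $\lambda\eta_{p+1}=m\eta_p$ and $\lambda\zeta_p=m\zeta_{p+1}$. Hence $x_p=|\eta_p|^2$ and $z_p=|\zeta_p|^2$ are mixtures, with $[x]=[z]=F$.

For $1\le p\le N-1$, let $\alpha_p$ be the maximum of $\|K(s)\|^2$ over $|s-p|\le\frac12$. Equation \ref{eq:horizontal} gives $Z_p=\Lambda K(p)$ and $Z_{p+1}=K(p)\Lambda$, so $a_p,b_p\preceq\alpha_pG_p$. By Lemma \ref{lem:maximum}, the sum in Lemma \ref{lem:identity} is at most $\langle\alpha,\Gamma(x^-+z^+)\rangle$.

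For the remaining term, put
\[
\hat\jmath_p=\Lambda^{-1/2}j_pM^{-1/2}
=K(p-\tfrac12)\,\Lambda^{1/2}\zeta_pM^{-1/2}+K(p+\tfrac12)^T\,\Lambda^{1/2}\eta_{p+1}M^{-1/2}.
\]
The recursions give
\[
|\Lambda^{1/2}\zeta_pM^{-1/2}|^2=\langle\zeta_p,\zeta_{p+1}\rangle,\qquad
|\Lambda^{1/2}\eta_{p+1}M^{-1/2}|^2=\langle\eta_p,\eta_{p+1}\rangle .
\]
It follows that $|\hat\jmath_p|^2\le\alpha_p\gamma_p$, where $\gamma=x^-+x^++z^-+z^+$. By Equation \ref{eq:entrywise}, $\Delta^{-1}\preceq(\lambda m)^{-1}\Gamma$ on each entry. Therefore
\[
\langle j,\Delta^{-1}j\rangle\le\sum_{p,q}\Gamma_{pq}|\hat\jmath_p||\hat\jmath_q|
\le\sum_{p,q}\Gamma_{pq}\frac{\alpha_p\gamma_q+\alpha_q\gamma_p}2=\langle\alpha,\Gamma\gamma\rangle .
\]
Altogether,
\begin{equation}\label{eq:master}
2|\dot X|_g^2-\ddot F\le2\big\langle\alpha,\ \Gamma(2x^-+x^++2z^++z^-)\big\rangle .
\end{equation}
Since $\alpha_p\le\omega^2/N^2$, Lemma \ref{lem:mixtures}(1) gives Equation \ref{eq:hess_op} and its strictness.

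The sequence $w_p=|Z_p|^2$ is also a mixture, with $[w]=|\dot X|_g^2$. For $|s-p|\le\frac12$, each entry of $K(s)$ is at most $\lambda_*(X)^{-1}$ times the corresponding entry of $\Lambda^{N-p-1/2}\tilde P\Lambda^{p-1/2}$ in absolute value. Hence
\[
\alpha_p\le\lambda_*(X)^{-2}\langle Z_p,Z_{p+1}\rangle\le\tfrac12\lambda_*(X)^{-2}(w_p+w_{p+1}).
\]
Equation \ref{eq:hess_hs} now follows from Equation \ref{eq:master} and Lemma \ref{lem:mixtures}(2).
\end{proof}

\begin{lemma}[Gradient Bound]\label{lem:gradient}
Let $X\ne Y$ and $\lambda_0=\min(\lambda_*(X),\lambda_*(Y))$. The gradient of $\rho=\rho(\cdot,Y)$ at $X$ satisfies
\[
|\nabla\rho|_g^2\ge1-\frac{(N+8)\rho^2}{4\lambda_0^2}.
\]
\end{lemma}

\begin{proof}
Put $\chi_p=\eta_pQ_{p-1}^T$. We saw above that $\dot F=2\langle\chi,\mathbf Z\rangle$, so the horizontal lift of $\rho\nabla\rho$ is the orthogonal projection of $\chi$ onto $\ker D_{\mathbf W}^*$. Equation \ref{eq:recursion} gives
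\[
(D_{\mathbf W}^*\chi)_p=\eta_p(V_p^TQ_p^T-Q_{p-1}^TW_p^T)=-\eta_p\eta_p^T .
\]
Hence
\begin{align*}
\rho^2|\nabla\rho|_g^2&=|\chi|^2-\langle D_{\mathbf W}^*\chi,L^{-1}D_{\mathbf W}^*\chi\rangle\\
&=\rho^2-\sum_{p=1}^{N-1}\langle\eta_{p+1}^T\eta_{p+1},I-Q_p^TQ_p\rangle-\sum_{p=1}^{N-1}\langle\eta_p\eta_p^T,L^{-1}(\eta\eta^T)_p\rangle .
\end{align*}
Both $G_p$ and $\tilde G_p$ dominate $\lambda_0^2I$. We apply Lemma \ref{lem:maximum} to $L_{\mathbf V}$, using Equation \ref{eq:bochner}, and to $L_{\mathbf W}$. With $x$ and $z$ as in the previous proof, the two sums together are at most
\[
\lambda_0^{-2}\big(\langle x^+,\Gamma(z^-+x^+)\rangle+\langle x^-,\Gamma x^-\rangle\big)\le\frac{N+8}{4\lambda_0^2}\,\rho^4
\]
by Lemma \ref{lem:mixtures}(2).
\end{proof}

\subsection{Operator Norm Estimates}
The geodesic equations obey bounds that involve neither $N$ nor $d$.

\begin{lemma}[Speed and Acceleration]\label{lem:operator}
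Every geodesic satisfies
\[
\omega\le\|\dot X\|\,\|X^{-1}\|,\qquad\|\ddot X\|\le3\,\|\dot X\|^2\,\|X^{-1}\| .
\]
\end{lemma}

\begin{proof}
Put $n=N-1$. For $0<k<2n$, let $k'=2n-k$ and $P_k=\Lambda^k\tilde P\Lambda^{k'}$. By Equation \ref{eq:integral},
\[
P_k=c_N\int_0^\infty H_k(\tau)\,U_N^T\dot XU_0\,H_{k'}(\tau)\,d\tau,\qquad
H_k(\tau)=\tau^{\frac{N-k}{2N}}\Lambda^k(\tau+\Lambda^{2N})^{-1}.
\]
Rescaling $\tau$ in each diagonal entry shows that $\int_0^\infty H_k^2\,d\tau=\beta(1-k/N)I$, where
\[
\beta(u)=\int_0^\infty\frac{\tau^u\,d\tau}{(1+\tau)^2}=\frac{\pi u}{\sin\pi u}\le\frac1{1-|u|},\qquad|u|<1 .
\]
Testing against two unit vectors and applying Cauchy--Schwarz in $\tau$ gives
\[
\|P_k\|\le c_N\sqrt{\beta(1-k/N)\,\beta(1-k'/N)}\ \|\dot X\| .
\]
Since $c_N\beta(1/N)=1/N$ and $c_N\le1/N$, we obtain
\begin{equation}\label{eq:multiplier}
\|P_n\|\le\frac{\|\dot X\|}N,\qquad\|P_k\|\le\frac{\|\dot X\|}{\min(k,2n-k)} .
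\end{equation}
The first claim follows from $K(s)=\Lambda^{-s}P_n\Lambda^{s-N}$.

Now differentiate $X=W_N\cdots W_1$ twice. The terms containing $\ddot W_p$ cancel, by Equations \ref{eq:acceleration} and \ref{eq:telescope}. Equation \ref{eq:horizontal} turns the other terms into
\[
U_N^T\ddot XU_0=2\sum_{\substack{p,q\ge0\\ p+q\le n-1}}\Lambda^{2p}\tilde P\Lambda^{3N-4-2p-2q}\tilde P\Lambda^{2q}.
\]
Suppose that $k,l\in(0,2n)$ satisfy $k\ge2p$, $l\ge2q$ and $k+l\le2p+2q+N$. The $(p,q)$ term equals
\[
\Lambda^{2p-k}\,P_k\,\Lambda^{k+l-2p-2q-N}\,P_{2n-l}\,\Lambda^{2q-l}.
\]
The three exponents are nonpositive and add up to $-N$, so the norm of this term is at most $\|X^{-1}\|\|P_k\|\|P_{2n-l}\|$. We apply Equation \ref{eq:multiplier} in three regions, counting in units of $\|\dot X\|^2\|X^{-1}\|$.

If $2p\ge n$, take $k=2p$ and $l=n$. Each term is at most $1/(2n(n-p))$. There are $n-p$ values of $q$ for each of the $\lfloor n/2\rfloor$ values of $p$, so the total is at most $1/4$. The region $2q\ge n$ likewise contributes at most $1/4$.

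If $2p<n$ and $2q<n$, take $k=\max(2p,N/2)$ and $l=\max(2q,N/2)$. Each term is at most $4/N^2$, and there are at most $\lceil n/2\rceil^2\le N^2/4$ terms. The full sum is therefore at most $3/2$.
\end{proof}

\subsection{Global Minimality}
We now compare a geodesic with an arbitrary path inside the Hilbert space. Expanding the action around a solution in this way is a standard device for maps into spheres. Bounding the normal part of a chord by its squared length is the idea behind Federer's reach \cite{Fed}. The arcsine bound in Theorem \ref{thm:bvp} has the form known for sets of positive reach \cite[Theorem 1]{BLW}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $X$ is not constant, so that $\omega>0$. Let $Y$ be a path from $A$ to $B$. Put $\xi=f\circ X$ and $\delta=f\circ Y-\xi$. Since $\delta$ vanishes at both ends, integration by parts gives
\begin{equation}\label{eq:expansion}
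\int_0^1|\dot Y|_g^2\,dt-\int_0^1|\dot X|_g^2\,dt=\int_0^1\big(|\dot\delta|^2-2\langle\ddot\xi,\delta\rangle\big)\,dt .
\end{equation}
Fix $t$ and let $F(s)=|\xi(s)-f(Y(t))|^2=\rho(X(s),Y(t))^2$. Then
\begin{equation}\label{eq:normal}
2\langle\ddot\xi(t),\delta(t)\rangle=2|\dot X(t)|_g^2-\ddot F(t).
\end{equation}
By Equation \ref{eq:hess_op}, this is at most $\theta^2|\delta(t)|^2$, with strict inequality if $Y(t)\ne X(t)$. Wirtinger's inequality $\int_0^1|\dot\delta|^2\ge\pi^2\int_0^1|\delta|^2$ now proves (1), including uniqueness when $\theta=\pi$.

For (2), take $F(t)=\rho(X(t),A)^2$. Then $F(0)=\dot F(0)=0$. By (1) and Equation \ref{eq:hess_op}, we have $\ddot F+\theta^2F\ge2\dist(A,B)^2$. Since $\theta\le\pi$,
\[
\rho(A,B)^2=\int_0^1\frac{\sin(\theta(1-t))}\theta\,(\ddot F+\theta^2F)\,dt\ge\frac{2(1-\cos\theta)}{\theta^2}\dist(A,B)^2 .
\]
This is the upper bound. The lower bound is part of Theorem \ref{thm:distance}.

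For the last assertion we use Theorem \ref{thm:explicit}(1), whose proof below is independent of the present one. Take $O=S=I$, and let $C$ be the rotation by $\pi/N$ in one coordinate plane. The geodesic $X(t)=C_t^N$ has symmetric endpoints. Its transpose is a different geodesic with the same endpoints and the same action. On the rotated plane, $C_t$ is multiplication by $z=1-t+te^{i\pi/N}$. Hence
\[
\omega=\|\dot X\|\,\|X^{-1}\|=N|\dot z|/|z| ,
\]
and the maximum of this function is $2N\tan(\pi/2N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvp}]
(1) Multiplication by a positive scalar rescales $\dist$ and $\rho$ by the same constant, so we may assume that $\|A^{-1}\|=1$. Along a nonconstant geodesic from $A$, put $v=\|\dot X\|$ and $s(t)=\int_0^tv$. As long as $s\le1/4$, we have $\|X^{-1}\|\le4/3$, and Lemma \ref{lem:operator} gives $\|\ddot X\|\le4v^2$. As functions of $s$, the quantities $\log v$ and $\dot X/v$ are then Lipschitz with constants $4$ and $8$. In particular, $v$ varies by a factor of at most $e$.

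Let $\mathcal K$ be the set of initial velocities at $A$ whose geodesic exists on $[0,1]$ and has $\ell:=s(1)\le1/4$. Let $\mathcal U\subset\mathcal K$ be the subset where $\ell<1/4$, which is open. For velocities in $\mathcal K$ we have $v\le e\ell$, so the trajectories stay in a fixed compact subset of $T\mathfrak{M}_d$. Thus $\mathcal K$ is compact. These geodesics satisfy
\begin{equation}\label{eq:displacement}
\theta\le\tfrac43e\ell<1,\qquad
\|X(1)-A\|\ge\ell-8\int_0^\ell|s-\ell/2|\,ds=\ell-2\ell^2\ge\frac\ell2 ,
\end{equation}
where the second estimate compares $\dot X/v$ with its value at $s=\ell/2$.

By Theorem \ref{thm:main}, each of these geodesics is the unique shortest path. Hence $\exp_A$ is injective on $\mathcal K$, and $\exp_A(\mathcal U)$ is open by invariance of domain. By Equation \ref{eq:displacement}, the ball $\{B:\|B-A\|<1/8\}$ meets $\exp_A(\mathcal U)$ and the compact set $\exp_A(\mathcal K)$ in the same subset. This subset contains $A$ and is open and closed in the ball, so it is the whole ball. The geodesic ending at $B$ has $\theta\le\frac83e\varepsilon$ and $\theta<1$. Theorem \ref{thm:main}(2) gives the distance bound, because
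\[
\frac{\theta/2}{\sin(\theta/2)}\le\frac1{1-\theta^2/24}\le1+\frac{\theta^2}{23}\le1+3\varepsilon^2 .
\]

(2) By the Lipschitz property in Section \ref{sec:review}, all paths from $B$ of length at most $\pi R$ stay in a compact subset of $\mathfrak{M}_d$. Along such paths,
\begin{equation}\label{eq:lower}
\lambda_*\ge\frac{(N+8-\pi)R}{\sqrt N}\ge R\sqrt{N+8},
\end{equation}
and the same bound holds at $A$. Put $u=\rho(\cdot,A)$. On these paths and away from $A$, Lemma \ref{lem:gradient} gives $|\nabla u|_g^2\ge1-u^2/(4R^2)$.

Follow the vector field $-\nabla u/|\nabla u|_g^2$ from $B$. The function $u$ decreases at unit rate, and the length travelled is at most
\[
\int_0^{\rho(A,B)}\frac{du}{\sqrt{1-u^2/(4R^2)}}=2R\arcsin\frac{\rho(A,B)}{2R}<\pi R .
\]
The flow therefore continues until $u$ tends to zero, and by compactness it converges to $A$. This proves the distance bound.

Since $\dist(A,B)<\pi R$, the same compactness and the Arzel\`a--Ascoli theorem provide a minimizing geodesic $X$ from $A$ to $B$. By Equations \ref{eq:hess_hs} and \ref{eq:lower}, the expression in Equation \ref{eq:normal} is at most $R^{-2}\dist(A,B)^2|\delta|^2$. The coefficient is less than $\pi^2$, so Equation \ref{eq:expansion} and Wirtinger's inequality give uniqueness.
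\end{proof}

\subsection{Explicit Solutions from Straight Lines}
The construction in part (1) follows the straight line method of \cite{BJL,Chen}, with the horizontal space of Lemma \ref{lem:horizontal}.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
(1) Consider the line
\[
\mathbf W(t)=(OC_tS,\ SC_t,\ \dots,\ SC_t),
\]
with endpoints $\mathbf A=\mathbf W(0)$ and $\mathbf B=\mathbf W(1)$. Its factors are invertible and its product is $X(t)$. It satisfies Equation \ref{eq:balanced} for $p=N-1$ because $C_t$ is normal. The equations for $p<N-1$ occur only when $N\ge3$, and they hold because $C_t$ is normal and commutes with $S$. Thus the line is a geodesic of $\mathcal M$.

For $c>0$, put $\mathbf Z=c\mathbf B-\mathbf A$ and $H=cC-I$. Then $\mathbf Z=(OHS,SH,\dots,SH)$, and
\begin{equation}\label{eq:line_horizontal}
A_{p+1}^TZ_{p+1}=SHS=Z_pA_p^T,\qquad1\le p\le N-1 .
\end{equation}
With $c=1$, this says that the line is horizontal at $t=0$. Hence $X$ is a geodesic of length $|\mathbf B-\mathbf A|$. Normality gives $|(C-I)S|=|S(C-I)|$, so this length is $\sqrt N|S(C-I)|$.

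(2) Choose $c$ with $\|H\|<\sin(\pi/N)$, and let $D$ be the operator of the pair $(\mathbf A,c\mathbf B)$. Any other point $\mathbf B'$ in the fibre of $\mathbf B$ has $B'_p=Q_pB_pQ_{p-1}^T$, where $Q_p=I+E_p\in O_d$ and $0\ne E\in\mathcal E$. Equation \ref{eq:line_horizontal} gives $(D^*\mathbf Z)_p=-Z_pZ_p^T$, and orthogonality gives $E_p+E_p^T=-E_pE_p^T$. Therefore
\[
|\mathbf A-c\mathbf B'|^2=|DQ|^2=|DE-\mathbf Z|^2=|\mathbf Z|^2+|DE|^2-\sum_{p=1}^{N-1}|Z_p^TE_p|^2 .
\]
The least eigenvalue of the operator in Equation \ref{eq:entrywise} is
\[
\lambda^2+m^2-2\lambda m\cos(\pi/N)\ge\lambda^2\sin^2(\pi/N).
\]
So $|DE|^2\ge\sin^2(\pi/N)\sum_p|SE_p|^2$, while $|Z_p^TE_p|\le\|H\|\,|SE_p|$. We conclude that $|\mathbf A-c\mathbf B'|>|\mathbf A-c\mathbf B|$. Since $|\mathbf B'|=|\mathbf B|$, this is equivalent to $|\mathbf A-\mathbf B'|>|\mathbf A-\mathbf B|$.

Every path from $X(0)$ to $X(1)$ lifts to a path of equal action that starts at $\mathbf A$ and ends in the fibre of $\mathbf B$. Its action is therefore at least $|\mathbf A-\mathbf B|^2$, with equality only if the lift is the line $\mathbf W(t)$.

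Finally, the rotation $C$ from the proof of Theorem \ref{thm:main} has $\inf_{c>0}\|cC-I\|=\sin(\pi/N)$, and its geodesic is not the unique shortest path.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noncommuting}]
Since $\mathcal M$ is a cone, $\mathbf W$ is tangent to $\mathcal M$ at $\mathbf W$. The horizontal lift of a geodesic therefore satisfies $\langle\ddot{\mathbf W},\mathbf W\rangle=0$, which gives $\frac{d^2}{dt^2}|\mathbf W|^2=2|\dot X|_g^2$. For the curve in Equation \ref{eq:chen}, we have $|\mathbf W|^2=N|(1-t)S+tT|^2$. If it were a geodesic, its squared speed would be $N|T-S|^2$. However, in a basis where $S=\diag(\lambda_1,\dots,\lambda_d)$,
\[
|\dot X(0)|_g^2=\sum_{i,l}\frac{\big(\sum_{p=1}^N\lambda_i^{N-p}\lambda_l^{p-1}\big)^2}{\sum_{p=1}^N\lambda_i^{2(N-p)}\lambda_l^{2(p-1)}}\,(T-S)_{il}^2 .
\]
By Cauchy--Schwarz, each coefficient is at most $N$, with equality only if $\lambda_i=\lambda_l$. Since $ST\ne TS$, some entry $T_{il}$ with $\lambda_i\ne\lambda_l$ is nonzero. Thus $|\dot X(0)|_g^2<N|T-S|^2$.
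\end{proof}

\section{Open Problems}
Our results do not give a closed form for the geodesic between arbitrary endpoints, and they leave the exact cut locus undetermined. Three concrete questions remain: (1) the optimal constant in Theorem \ref{thm:main} at a fixed depth, which lies between $\pi$ and $2N\tan(\pi/2N)$ for $d\ge2$, (2) the optimal replacement for $1/8$ in Theorem \ref{thm:bvp}, and (3) whether a diagonal geodesic remains shortest up to its first conjugate point.

\begin{thebibliography}{99}

\bibitem{AL} E. Andruchow and G. Larotonda, \emph{Hopf--Rinow theorem in the Sato Grassmannian}, arXiv:0808.2525 (2008).

\bibitem{ACH} S. Arora, N. Cohen, and E. Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, International Conference on Machine Learning, PMLR, 2018, 244--253.

\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg, \emph{Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers}, Inf. Inference \textbf{11} (2022), 307--353. Numbering as in arXiv:1910.05505.

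\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, \emph{On the Bures--Wasserstein distance between positive definite matrices}, Expo. Math. \textbf{37} (2019), 165--191.

\bibitem{BLW} J.-D. Boissonnat, A. Lieutier, and M. Wintraecken, \emph{The reach, metric distortion, geodesic convexity and the variation of tangent spaces}, J. Appl. Comput. Topol. \textbf{3} (2019), 29--58.

\bibitem{Chen} A. Chen, \emph{Geodesics in the deep linear network}, arXiv:2510.07324 (2025).

\bibitem{Fed} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. \textbf{93} (1959), 418--491.

\bibitem{LM} K. Lindsey and G. Menon, \emph{Regularization implies balancedness in the deep linear network}, arXiv:2511.01137 (2025).

\bibitem{MY} G. Menon and T. Yu, \emph{An entropy formula for the deep linear network}, arXiv:2509.09088 (2025).

\bibitem{Nak} Y. Nakagawa, \emph{Some remarks on Riemannian metrics on positive definite matrices related to means}, arXiv:2612.12607 (2026).

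\bibitem{ONeill} B. O'Neill, \emph{Submersions and geodesics}, Duke Math. J. \textbf{34} (1967), 363--373.

\bibitem{PU} C. E. Pfaff and K. Uhlenbeck, \emph{The continuum limit of the deep linear network}, arXiv:2611.00503 (2026).

\end{thebibliography}
\end{document}
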